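# Sharp Gain Limits and a Recovery-Time Threshold for Saturation-Free Quantized Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yi and Hong proved that five-level quantizers suffice for distributed subgradient optimization over switching networks whose links recover within $T$ steps, provided that the gain is small enough to prevent saturation. For $n$ agents in dimension $m$, their condition can require a gain of order $m^{-1/2}n^{-5/2}$. We study the largest gain that prevents saturation of their encoder on all networks of degree at most $d\ge5$, with $d$, $T$, the number of levels, and the subgradient bound fixed. This gain is $\Theta(n^{-2})$, in every dimension, once $T$ exceeds a very large absolute constant. The obstruction is a network in which bounded outages make two adjacent agents disagree by order $n^2$ times the step-size. For $T\le33$, in contrast, the gain can be larger by a power of $n$.

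**Index Terms**—Distributed optimization, lower bound, quantization, random walk, switching topology.

## I. INTRODUCTION

Distributed subgradient algorithms minimize a sum of private convex functions by combining local descent with averaging between neighbors [2]. On digital links, an agent can send a quantized correction to its neighbor's estimate of its state, with a resolution that improves over time. This zooming-in technique gives exact consensus with few levels on fixed and switching graphs [3], [4]. Yi and Hong [1] extended it to optimization. They showed that five levels suffice if every link is active at least once in any $T$ consecutive steps.

The price is a small gain $h$, which keeps the quantizers unsaturated but slows the averaging. The condition in [1, Theorem 4.4] forces $h=O(\lambda_2/\sqrt{mn})$, where $\lambda_2$ is the algebraic connectivity. On a path, this is $O(m^{-1/2}n^{-5/2})$. Later schemes also pay for global mixing. The number of levels in [5] is at least $\sqrt{mn}$ over the spectral gap. The modulo quantizer of [6] removes the dimension and, for time-varying weights, uses a number of levels proportional to the mixing time. Worst-case mixing times are quadratic in $n$ [7], [8].

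These conditions are only sufficient, and there is a good reason to suspect them. An encoder is affected by the disagreement between *neighbors*. With fixed link weights in $[1/T,1]$ and bounded constant inputs of zero sum, the equilibrium disagreement across a link is $O(Tn)$, because no link carries more than the total flow. For diffusion on a line with time-dependent coefficients in $[1/T,1]$, Nash's Hölder estimate [9] still saves a power of $n$ over the global disagreement. Does a bounded recovery time always give such a saving?

We show that the answer depends on the size of $T$. The contributions are as follows.

- We construct graphs of degree at most five on which, with a recovery time equal to an absolute constant $T_0$, saturation-free operation needs $\Omega(hn^2)$ levels. This holds for scalar linear objectives and for every gain below an absolute constant.
- For fixed degree, recovery time, and subgradient bound, we show that $O(1+hn^2)$ levels suffice with slowly decreasing step-sizes and gains below a constant. Thus the best worst-case gain for five levels is $\Theta(n^{-2})$ when $T\ge T_0$ and $d\ge5$.
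- Under the same conditions, the exponent $2$ can be replaced by any number above $\frac32+\big(\frac{\sqrt T-1}{\sqrt T+1}\big)^2$. This is an improvement for $T\le33$, so the quadratic obstruction appears only beyond a threshold in $T$.

The quadratic sufficient condition uses a Nash-type mixing argument, as in [8]. The main novelties are the construction and the threshold. Concentrating a global difference on one link, scale by scale, is an idea from gradient clock synchronization [10]. Time-dependent rates are known to change the exponents of one-dimensional walks [11], [12], and changing conductances can affect recurrence [13]. Our construction adds layers that repair failed moves, so that only a constant factor is lost over all scales. The subquadratic estimate is in the spirit of Meyers-type regularity [14], [15].

Section II formulates the problem, and Section III gives the construction. Section IV contains the main results, and Section V concludes. Two proofs are placed in the Appendices.

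*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, and $\mathbf e_i$ is the $i$th unit vector.

## II. PROBLEM FORMULATION

A group of $n$ agents minimizes $f(x)=\sum_i f_i(x)$ over $\mathbb R^m$. Agent $i$ knows $f_i$ and holds a state $x_i(k)$.

*Assumption 1:* Each $f_i$ is convex, its subgradients satisfy $\|g\|_\infty\le C_g$, and $f$ has a minimizer. Also, $\|x_i(0)\|_\infty\le C_x$. Here $C_g,C_x>0$.

### A. Communication Network

The base graph $\mathcal G^*$ is undirected and connected, with degree at most $d$. Let $\nabla$ be its oriented edge–node incidence matrix, and let $L^*=\nabla^{\mathsf T}\nabla$. At time $k\ge1$, a subset of its links is active, with neighbor sets $\mathcal N_i(k)$ and Laplacian $L(k)$. No link is active at time $0$.

*Assumption 2:* The switching sequence has *recovery time* $T$: every link of $\mathcal G^*$ is active at least once in any $T$ consecutive times $k\ge1$.

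This is Assumption 6 of [1]. Since $\mathcal G^*$ is connected, it implies the other network assumptions made there.

### B. Encoder and Algorithm

The quantizer $Q_{ij}^k$ rounds each coordinate to the nearest integer in $[-K_{ij}(k),K_{ij}(k)]$, with ties toward zero. It is *saturated* if its input has $\infty$-norm above $K_{ij}(k)+\frac12$. The five-level rule of [1] has $K_{ij}(k)\in\{1,2\}$.

Agents $i$ and $j$ share an estimate $\xi_{ij}$ of $x_i$. It starts at $0$ and is unchanged while the link is inactive. On an active link,

$$\xi_{ij}(k)=\xi_{ij}(k-1)+s(k-1)\,Q_{ij}^k\!\left[\frac{x_i(k)-\xi_{ij}(k-1)}{s(k-1)}\right].\tag{1}$$

With $g_i(k)\in\partial f_i(x_i(k))$, the algorithm of [1] is

$$x_i(k+1)=x_i(k)+h\Big[\sum_{j\in\mathcal N_i(k)}\big(\xi_{ji}(k)-\xi_{ij}(k)\big)-s(k)g_i(k)\Big].\tag{2}$$

*Assumption 3:* We have $0<h\le1/(2d)$. The step-sizes are positive and nonincreasing, $s(k+1)/s(k)\to1$, $\sum s(k)=\infty$, and $\sum s(k)^2<\infty$.

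All parameters allowed in [1, Theorem 4.4] satisfy Assumption 3. Note that $0\preceq hL(k)\preceq hL^*\preceq I$. If no quantizer is saturated at time $k$, then each coordinate of (2), stacked over the agents, reads

$$x(k+1)=(I-hL(k))x(k)-hs(k)g(k)+h\nabla^{\mathsf T}\eta(k).\tag{3}$$

Here $\eta(k)$ is supported on the active links and $\|\eta(k)\|_\infty\le s(k-1)$. We put $s(-1)=s(0)$.

Fix $m,d,C_g,C_x$ and a level rule. Call $h$ *safe* if some step-size sequence satisfying Assumption 3 prevents saturation in every $n$-agent instance satisfying Assumptions 1 and 2. Let $h^*(n,T)$ be the supremum of the safe gains.

*Problem 1:* Find the order of $h^*(n,T)$ as $n\to\infty$.

*Problem 2:* Decide whether this order is the same for all fixed $T\ge2$.

## III. CONSTRUCTION OF THE NETWORK

Put $N=2^{160}$, $T_0=N^7$, and $h_0=1/(10T_0)$. These constants have not been optimized. For large $n$, let $J$ be the largest integer with $N^{3J+33}\le n$.

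### A. Base Graph

Write $\bar\ell=\min\{\ell,J-\ell\}$. A *hub* is a pair $z=(\ell,p)$ with *level* $0\le\ell\le J$ and *layer* $0\le p\le7+\bar\ell$. Set

$$\mu(z)=N^{3\ell+p+25},\qquad r(z)=N^{3\ell-p+8}.$$

Then $r(z)\ge N$ and $\mu(z)\ge N^{17}r(z)$. A *wire* $w$ is a path with $|w|$ edges and its own interior nodes. We build a graph $H$ in four steps.

1. Join each hub $z$ by an edge to the root of its own complete binary tree with $\mu(z)-1$ nodes.
2. From $z=(\ell,p)$, lay a *short wire* of length $r(z)$ to $(\ell+1,p+4)$, and a *long wire* of length $N^5r(z)$ to $(\ell+1,\max\{p-1,0\})$. Omit a wire if its target is not a hub. These are the *forward* wires of $z$, and they are *backward* wires of their targets.
3. Join $(0,0)$ to a new terminal node $o$ by a backward wire of length $N^9$. Keep only the component of $o$.
4. Attach a path to $(J,0)$ so that there are exactly $\lfloor n/2\rfloor$ nodes.

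The last step is possible because the first three use at most $3\sum_z\mu(z)\le12N^{3J+32}\le n/2$ nodes. Every hub $z$ has at most two backward wires, each of length $Nr(z)$ or $N^2r(z)$.

Take two copies $H_+$ and $H_-$. Join their terminals by an edge if $n$ is even, and through one extra node if $n$ is odd. The resulting graph $\mathcal G_n$ is connected, with $n$ nodes and degree at most five.

### B. Switching Rule

We describe the rule in a time variable $t\ge0$, which will run backward relative to the algorithm. Put

$$t_\ell=N^{6\ell+39}/h,\qquad M=\lfloor t_{J-1}\rfloor .$$

At a hub of level $\ell$, we then have $t_{\ell-1}=\mu r/h$ and $t_\ell=N^6\mu r/h$. Also,

$$\tfrac12N^{-39}n^2\le hM\le n^2.\tag{4}$$

Edges outside the wires are always active. All edges of a wire switch together. Every wire is active when $T_0$ divides $t$. A long wire from level $\ell$ to level $\ell+1$ is also active at all $t<t_\ell$. Wires are inactive otherwise.

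Let $L_t$ be the resulting Laplacian. Let $X_t$ be the random walk whose step from time $t$ has transition matrix $I-hL_t$.

**Theorem 3.1:** Let $h\le h_0$, and start the walk at the hub $(0,0)$ of $H_+$. With probability at least $3/4$, it does not reach the terminal of $H_+$ by time $M$.

Thus the walk avoids a node at constant distance for order $n^2/h$ steps. With fixed weights in $[1/T_0,1]$, the commute-time identity would give an expected hitting time of $O(n/h)$.

The idea is that a permanently active long wire carries the walk one level outward, and becomes intermittent before the walk is likely to return. Such a move fails with probability $O(1/N)$. If failures were fatal, the $\Theta(\log n)$ levels would cost a power of $n$. Here a short wire lets a delayed walk catch up at the price of four layers, and each later success wins one layer back. The proof is in Appendix A.

## IV. MAIN RESULTS

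We first prove the necessary condition, and then the sufficient conditions.

### A. Necessary Quantization Levels

On $\mathcal G_n$, let $\omega_i=\pm1$ for $i\in H_\pm$, and let $\omega_i=0$ at the extra node. Take $m=1$ and

$$f_i(x)=-C_g\omega_ix,\qquad x_i(0)=0.\tag{5}$$

Assumption 1 holds because $f\equiv0$. For $m>1$, use (5) in the first coordinate.

**Lemma 4.1:** Consider (5) on $\mathcal G_n$ with all $K_{ij}(k)\le K$. Suppose that no switching sequence with recovery time $T\ge2$ causes saturation. Take such a sequence in which all links are active from time $k-1\ge1$ onward. If $(i,j)$ is a link and $i$ has another neighbor $i'$, then

$$h\,|\xi_{ij}(k)-\xi_{ji}(k)|\le(2K+1)s(k).\tag{6}$$

*Proof:* Switch off $(i,j)$ at time $k$ only. The new sequence still has recovery time $T$. The value $\xi_{ii'}(k)$ is unchanged, while $x_i(k+1)$ changes by the left side of (6). In both runs, $|x_i(k+1)-\xi_{ii'}(k)|\le(K+\frac12)s(k)$. The triangle inequality gives (6). ∎

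**Theorem 4.2:** There is an absolute constant $c>0$ such that the following holds for $n\ge n_0(C_g)$. Consider (5) on $\mathcal G_n$ under Assumption 3 with $d\ge5$, and let all $K_{ij}(k)\le K$. Suppose that no switching sequence with recovery time $T$ causes saturation.

1. If $T\ge2$, then $2K+1\ge hC_gn/5$.
2. If $T\ge T_0$ and $h\le h_0$, then $2K+1\ge c\,hC_gn^2$.

*Proof:* 1) Keep all links active. The vector $x(k)$ has zero sum, and $I-hL^*$ is a strict contraction on such vectors. Hence $x(k)$ is bounded by (3). Let $(i,j)$ be the only link leaving $H_+$, with $i\in H_+$. By (2), the sum of the states in $H_+$ has increment

$$hC_g\lfloor n/2\rfloor s(k)-h\big(\xi_{ij}(k)-\xi_{ji}(k)\big).$$

Since $\sum s(k)=\infty$, we must have $\xi_{ij}(k)-\xi_{ji}(k)\ge C_gns(k)/5$ infinitely often. Apply Lemma 4.1.

2) Choose a large $k_1$ and put $k_2=k_1+M$. Set $L(k_2-1-t)=L_t$ for $0\le t<M$, and activate all links at all other times $k\ge1$. This sequence has recovery time $T_0$, and all links are active from time $k_2-1$ onward.

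Write $x=a+b$, where $a(0)=b(0)=0$ and

$$a(k+1)=(I-hL(k))a(k)+hC_gs(k)\omega,$$
$$b(k+1)=(I-hL(k))b(k)+h\nabla^{\mathsf T}\eta(k).$$

We first bound the quantization part $b$. Let $\nabla_k$ be $\nabla$ with the inactive rows set to zero. Then $b(k+1)=b-h\nabla_k^{\mathsf T}(\nabla_kb-\eta)$, with the right side evaluated at $k$. Since $h\|\nabla_k\|^2\le1$,

$$\begin{aligned}\|b(k+1)\|^2&\le\|b\|^2-2h\langle\nabla_kb,\nabla_kb-\eta\rangle+h\|\nabla_kb-\eta\|^2\\&=\|b\|^2-h\|\nabla_kb\|^2+h\|\eta\|^2.\end{aligned}\tag{7}$$

Here $\|\eta(k)\|^2\le3ns(k-1)^2$. If all links stay active, then $\|\nabla b\|^2\ge\|b\|^2/n^2$ by (16) below. In that run, (7) and $s(k+1)/s(k)\to1$ give $\limsup\|b(k)\|^2/s(k)^2\le3n^3$. We may therefore choose $k_1$ such that

$$\|b(k_1)\|^2\le4n^3s(k_1)^2,\qquad s(k_1-1)\le2s(k_2).$$

Summing (7) over the next $M$ steps and using (4), we obtain

$$\|b(k_2)\|^2\le28n^3s(k_2)^2.\tag{8}$$

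Next consider $a$. It changes sign when the two copies are exchanged. By induction, it is nonnegative on $H_+$. The only node to check is the terminal, whose own coefficient is at least $1-3h\ge0$ after using this antisymmetry.

Start the walk at the hub $z_+=(0,0)$ of $H_+$. The process

$$a_{X_t}(k_2-t)+hC_g\sum_{u<t}s(k_2-1-u)\,\omega_{X_u},\qquad0\le t\le M,$$

is a martingale. Stop it at time $M$ or at the terminal, whichever comes first. Theorem 3.1 gives

$$a_{z_+}(k_2)\ge\tfrac34hMC_gs(k_2).$$

The mirror hub has the opposite value and is at distance at most $2N^9+2$. By (4) and (8), some link $(i,j)$ between them satisfies

$$|x_i(k_2)-x_j(k_2)|\ge\big(c'C_gn^2-11n^{3/2}\big)s(k_2),\tag{9}$$

where $c'>0$ is absolute. Both ends of this link have degree at least two. Replacing $x_i,x_j$ by $\xi_{ij},\xi_{ji}$ costs at most $s(k_2-1)\le2s(k_2)$. Lemma 4.1 now gives the claim for large $n$. ∎

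*Remark 4.3:* The proof is unchanged if $\xi_{ij}(k-1)$ in (1) is replaced by any prediction computed from the history of that link. Also, $a(k)$ is the trajectory of the unquantized algorithm. Hence the quadratic disagreement between neighbors is present even with exact communication.

### B. Sufficient Quantization Levels

Define

$$\nu(T)=\frac32+\left(\frac{\sqrt T-1}{\sqrt T+1}\right)^2,\qquad\tau=T\left\lceil\frac{72Tn^2}{h}\right\rceil .$$

In this subsection and Appendix B, either $\nu=2$ or $\nu>\nu(T)$. The positive constants $c,C$ depend only on $d,T,C_g,\nu$.

**Lemma 4.4:** Let $L_0,L_1,\ldots$ be the Laplacians of any switching sequence on $\mathcal G^*$ with recovery time $T$. For a link $(i,j)$, let $q_0=\mathbf e_i-\mathbf e_j$ and $q_{t+1}=(I-hL_t)q_t$. If $h\le c$, then

$$\|q_t\|_1\le8\cdot2^{-t/\tau},\qquad h\sum_{t\ge0}2^{t/\tau}\|q_t\|_1\le Cn^\nu .$$

The proof is in Appendix B.

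**Theorem 4.5:** Let Assumptions 1–3 hold, with all $K_{ij}(k)\ge K\ge1$. Suppose that

$$h\le c\min\{1,Kn^{-\nu}\},\qquad s(0)\ge2C_x,\qquad s(k+1)\ge2^{-1/\tau}s(k).\tag{10}$$

Then no quantizer saturates, and all states converge to the same minimizer of $f$.

For example, $s(k)=2C_x(1+k/(2\tau))^{-\alpha}$ is allowed for $\frac12<\alpha\le1$.

*Proof:* Suppose inductively that there is no saturation before time $k$, and consider one coordinate. For $1\le l\le k$ and a link $(i,j)$, define $q_t$ from the reversed sequence $L(l-1),\ldots,L(1)$, continued by $L^*$. From (3),

$$|x_i(l)-x_j(l)|\le\|q_{l-1}\|_1\|x(1)\|_\infty+h(C_g+d)\sum_{t=0}^{l-2}\|q_t\|_1\,s(l-t-2).$$

We have $\|x(1)\|_\infty\le Cs(0)$ and $s(l-u)\le2^{u/\tau}s(l)$. Lemma 4.4 therefore gives

$$|x_i(l)-x_j(l)|\le Cn^\nu s(l).\tag{11}$$

By (3), it follows that $|x_i(l+1)-x_i(l)|\le Chn^\nu s(l)$ for $0\le l<k$.

Let $(i,j)$ be active at time $k$. Let $k'$ be its previous active time, or $0$ if there is none. Then $k-k'\le T\le\tau$, and

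$$|x_i(k')-\xi_{ij}(k')|\le s(k'-1)/2\le s(k-1).$$

The quantizer input at time $k$ is thus at most $1+Chn^\nu$ in absolute value. For small $c$, this is at most $1+K/2\le K+\frac12$, which completes the induction.

Convergence now follows as in [1, Theorem 4.2]. By (11), each agent is within $O(s(k))$ of the mean $\bar x(k)$, where the constant may depend on the instance. For every minimizer $x^*$, the subgradient inequality gives

$$\|\bar x(k+1)-x^*\|^2\le\|\bar x(k)-x^*\|^2-\frac{2hs(k)}n\big(f(\bar x(k))-f(x^*)\big)+O(s(k)^2).$$

By Assumption 3, $\|\bar x(k)-x^*\|$ converges and $\liminf f(\bar x(k))=\min f$. Some cluster point is therefore a minimizer. Taking it as $x^*$ finishes the proof. ∎

### C. The Threshold

**Theorem 4.6:** Fix $d\ge5$, $C_g$, $K$, $T$, and a level rule with $1\le K_{ij}(k)\le K$. As $n\to\infty$, with constants independent of $m$ and $C_x$:

1. If $T\ge T_0$, then $h^*(n,T)=\Theta(n^{-2})$.
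2. If $2\le T\le33$, then $\nu(T)<2$. Moreover, $h^*(n,T)=O(n^{-1})$ and $h^*(n,T)=\Omega(n^{-\nu})$ for every $\nu>\nu(T)$.

*Proof:* The lower bounds on $h^*$ follow from Theorem 4.5 with $K=1$. Part 1 of Theorem 4.2 shows that every safe gain is $O(1/n)$. Such a gain is below $h_0$ for large $n$, so part 2 applies when $T\ge T_0$. Finally, $\nu(T)<2$ exactly when $T<(3+2\sqrt2)^2=33.97\ldots$ ∎

*Remark 4.7:* We have $\nu(2)<1.53$, $\nu(4)<1.62$, and $\nu(9)=1.75$. For $T\ge T_0$, Theorem 3.1 and Appendix B show that the worst-case mixing time of the averaging matrices is of order $n^2/h$ when $h\le h_0$. At the best safe five-level gain it is therefore $\Theta(n^4)$, compared with $\Theta(n^2)$ at a constant gain. This quantifies the tradeoff noted in [1, Remark 4.5].

## V. CONCLUSION

For the encoder of Yi and Hong on bounded-degree switching networks, the worst-case gain can be improved from order $m^{-1/2}n^{-5/2}$ to order $n^{-2}$. No further improvement is possible for a sufficiently large constant recovery time, whereas a power of $n$ can be gained for recovery times up to $33$.

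The lower bound concerns saturation. It does not show that a saturated run diverges, and it does not cover arbitrary coding schemes. Its constants are far too large for simulation. The location of the threshold between $34$ and $T_0$, and the exact exponents below it, remain open.

## APPENDIX A: PROOF OF THEOREM 3.1

Suppose that $X_t=z=(\ell,p)$ at a given time $t$, and write $\mu=\mu(z)$ and $r=r(z)$. Let $\sigma$ be the first later time at which the walk reaches the far end of a wire incident to $z$. We say that it *exits* through that wire.

Let $v(u)$ be the expected number of integers $k\in[t,u)$ with $k<\sigma$ and $X_k=z$. Let $v_w(u)$ count only the times at which the wire $w$ is active. Let $v_0(u)$ count only the multiples of $T_0$.

**Lemma A.1:** For $0\le u\le\infty$, the following hold.

- (a) The expected time spent at $z$ or in its tree during $[t,\min\{\sigma,u\})$ is at most $\mu v(u)$. Also, $v(u)\le u/\mu+3/h$.
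- (b) $\mathbb P(\text{exit through }w,\ \sigma\le u)\le hv_w(u)/|w|\le1$.
- (c) The expected time spent in the interiors of wires during $[t,\sigma)$ is at most $2\mu r/h$.
- (d) $v(\infty)\le2T_0v_0(\infty)$ and $v_0(u)\le2v(u+T_0)/T_0$.

*Proof:* We may assume $u>t$. We sum the expected increments of test functions up to time $\min\{\sigma,\lceil u\rceil\}$. The case $u=\infty$ follows by monotone convergence.

(a) Let $\psi=0$ outside the tree of $z$, and at $z$ itself. From a parent to a child, let $\psi$ increase by the size of the child's subtree divided by $h$. Then $0\le\psi\le2\mu/h$. Its expected increment is $-1$ in the tree, $\mu-1$ at $z$, and zero elsewhere. Hence $\mu v(u)$ minus the expected time in question lies in $[0,2\mu/h]$. That time is at most $u+1$, which gives both claims.

(b) Take the function that increases linearly along $w$, from $0$ at $z$ to $1$ at the far end, and vanishes elsewhere. Before $\sigma$, its expected increment is $h/|w|$ at $z$ when $w$ is active, and zero otherwise. Its expected final value is therefore $hv_w(u)/|w|$.

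(c) Take the function equal to $i(|w|-i)/(2h)$ at distance $i$ from $z$ along $w$, and zero elsewhere. When $w$ is active, its expected increment is $-1$ inside $w$ and $(|w|-1)/2$ at $z$. The function is nonnegative, so by (b) the expected number of active steps inside $w$ is at most $|w|^2/(2h)$.

Inside an inactive wire, the walk waits for the next active time. The expected total time inside $w$ is thus at most $T_0|w|^2/(2h)$. There are at most four wires, each of length at most $N^5r$. Their total is at most $2N^{17}r^2/h\le2\mu r/h$.

(d) From $z$, the walk stays put for $T_0$ steps with probability at least $1-5hT_0\ge\frac12$. Therefore, for $t\le k\le k'\le k+T_0$,

$$\mathbb P(X_k=z,\ k<\sigma)\le2\,\mathbb P(X_{k'}=z,\ k'<\sigma).$$

For the first claim, compare each time with the next multiple of $T_0$. For the second, compare each multiple with the $T_0$ times starting there. ∎

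Call $z$ *regular* if $\ell<J$ and $p\le2+\bar\ell$. A regular hub has both forward wires.

**Lemma A.2:** If $z$ is regular, then

$$\mathbb E\sigma\le t+3Nt_\ell,\qquad\mathbb P(\text{backward exit})\le6/N.\tag{12}$$

If also $t\le t_\ell/2$, the walk exits through the forward long wire with probability at least $1-13/N$. At a hub of level $J$, $\mathbb P(\sigma\le t_{J-1})\le4/N$.

*Proof:* At any hub, (a) gives $v(t_{\ell-1})\le2r/h$. There are at most two backward wires, each of length at least $Nr$. So (b) proves the statement about level $J$.

Let $z$ be regular. Applying (b) to its forward short wire gives $v_0(\infty)\le r/h$. By (a), (c), and (d),

$$\mathbb E\sigma-t\le(2T_0+2)\mu r/h\le3Nt_\ell .$$

A backward wire is active only at multiples of $T_0$ or before $t_{\ell-1}$. Thus $v_w(\infty)\le3r/h$ for each such wire, and (b) completes (12).

Now suppose $t\le t_\ell/2$. By (a) and (d), $v_0(t_\ell)\le3r/(Nh)$. An exit through the forward short wire by time $t_\ell$ therefore has probability at most $3/N$.

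The forward long wire is always active before $t_\ell$, so (b) gives $v(t_\ell)\le N^5r/h$. By (a) and (c),

$$\mathbb E\min\{\sigma,\lceil t_\ell\rceil\}-t\le(N^5+2)\mu r/h\le2t_\ell/N .$$

Markov's inequality gives $\mathbb P(\sigma>t_\ell)\le4/N$. The three exceptional probabilities add up to at most $13/N$. ∎

For a walk at $(\ell,p)$ at time $t$, define its *delay* $\lambda=t/t_\ell$ and the potential

$$F=8^p\big(1+2^{15}\lambda^{1/10}\big).$$

Primes denote the values at time $\sigma$. If the walk exits to $o$, we put $F'=0$, and this event contributes zero to the expectations below.

**Lemma A.3:** At a regular hub, $\mathbb EF'\le F/2+1$.

*Proof:* By (12), $\mathbb E\sigma\le3Nt_\ell(1+\lambda)$. A forward exit gives $\lambda'=N^{-6}\sigma/t_\ell$, and a backward exit gives $\lambda'=N^6\sigma/t_\ell$. Jensen's inequality for the first case and Hölder's inequality for the second yield

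$$\mathbb E(\lambda')^{1/10}\le\Big[(3N^{-5})^{1/10}+(6/N)^{9/10}(3N^7)^{1/10}\Big](1+\lambda)^{1/10}\le8N^{-1/5}\big(1+\lambda^{1/10}\big).$$

Every exit has $p'\le p+4$. Consequently,

$$\mathbb E\big[8^{p'}2^{15}(\lambda')^{1/10}\big]\le2^{30}N^{-1/5}F=F/4.\tag{13}$$

If $\lambda>\frac12$, then $F\ge2^{14}8^p$, so $8^{p'}\le F/4$. If $\lambda\le\frac12$, Lemma A.2 gives

$$\mathbb E\,8^{p'}\le8^{\max\{p-1,0\}}+\frac{13}{N}8^{p+4}\le1+F/4 .$$

Adding (13) proves the lemma. ∎

*Proof of Theorem 3.1:* Record the level $\ell_i$ and the potential $F_i$ after the $i$th exit. Assign level $-1$ to $o$. Stop at the first index $S$ at which the walk is at $o$ or at a hub that is not regular. By the strong Markov property, the preceding lemmas apply at each $i<S$. In particular, the level increases by one with conditional probability at least $9/10$, and otherwise decreases by one.

It follows that $9^{-\ell_i}$, stopped at $S$, is a supermartingale. Hence the probability of stopping at $o$ is at most $1/9$.

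Put $\pi_\ell=2^{-\bar\ell}$ for $0\le\ell\le J$, and $\pi_{-1}=0$. For $0\le\ell\le J$, consecutive weights differ by a factor of at most two, and their sum is at most $4$. The quantity $\sum_{\ell\le\ell_i}\pi_\ell$ has conditional expected increment at least

$$\left(\tfrac9{20}-\tfrac1{10}\right)\pi_{\ell_i}\ge\pi_{\ell_i}/3 .$$

Thus

$$\mathbb E\sum_{i<S}\pi_{\ell_i}\le12,\tag{14}$$

and $S$ is almost surely finite.

By Lemma A.3, $\pi_{\ell_i}F_i$ has conditional expected increment at most $2\pi_{\ell_i}$. It starts at $1$, so (14) and Fatou's lemma give $\mathbb E[\pi_{\ell_S}F_S]\le25$. A nonregular hub below level $J$ has $p\ge3+\bar\ell$, and hence $\pi_\ell F\ge512$. The probability of stopping at such a hub is at most $25/512$.

In the remaining case, the walk reaches level $J$ before $o$. By Lemma A.2, it exits again by time $M$ with probability at most $4/N$. Since $1/9+25/512+4/N<1/4$, the theorem follows. ∎

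## APPENDIX B: PROOF OF LEMMA 4.4

We divide time into blocks of $T$ steps. A superscript $+$ denotes the value after one block. If a vector becomes zero, all later bounds on it are trivial.

*Step 1: mixing.* Let $y_{l+1}=(I-hL_l)y_l$ within a block, and put $D_l=h\,y_l^{\mathsf T}L_ly_l$. Since $0\preceq hL_l\preceq I$,

$$\|y_l\|^2-\|y_{l+1}\|^2\ge D_l\ge\|y_{l+1}-y_l\|^2.$$

Each edge $e$ is active at some time $l(e)$ in the block. Write $(\nabla y_0)_e$ as $(\nabla y_{l(e)})_e$ minus at most $T-1$ increments. Cauchy–Schwarz and $hL^*\preceq I$ give $h\|\nabla y_0\|^2\le2T\sum_lD_l$. With $y=y_0$ and $V=\|y\|^2$, this means

$$V^+\le V-\frac h{2T}\|\nabla y\|^2.\tag{15}$$

Suppose that $y$ has zero sum, and put $\beta=\|y\|_\infty$. By symmetry, assume that $\beta$ is its maximum. A path of fewer than $n$ edges joins a maximizer to a nonpositive entry. Hence

$$\|\nabla y\|^2\ge\beta^2/n\ge V/n^2.\tag{16}$$

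If also $\|y\|_1\le2$, then $V\le2\beta$, and at most $2/\beta$ entries exceed $\beta/2$. A shortest path from a maximizer to an entry at most $\beta/2$ then gives

$$\|\nabla y\|^2\ge\beta^3/8\ge V^3/64.\tag{17}$$

Start from $y=\mathbf e_i-\mathbf 1/n$. Its sum remains zero, and its $1$-norm remains at most $2$. By (15) and (17), $V^{-2}$ grows by at least $h/(64T)$ per block. So $V\le1/n$ after $\lceil64Tn^2/h\rceil$ blocks. By (15) and (16), another $\lceil6Tn^2/h\rceil$ blocks give $V\le e^{-3}/n$, and hence $\|y\|_1\le1/4$.

By linearity, any $\tau$ consecutive steps reduce the $1$-norm of a zero-sum vector by a factor of at least four. This proves the first claim of the lemma, and also gives

$$h\sum_{t\ge0}2^{t/\tau}\|q_t\|_1\le4h\sum_{t<\tau}\|q_t\|_1.\tag{18}$$

The right side is at most $8h\tau\le Cn^2$. This settles $\nu=2$.

*Step 2: a monotone quantity.* Let $q$ be the value of $q_t$ at the start of a block. Let $A$ be the diagonal matrix counting the activations of each edge in that block, so that $I\preceq A\preceq TI$. Choose $\varphi$ with $L^*\varphi=q$, and put

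$$V=\|q\|^2,\qquad U=\|\nabla\varphi\|^2,\qquad D=\langle\nabla q,A\nabla q\rangle .$$

Then $\langle\nabla\varphi,\nabla q\rangle=V$, $V^2\le UD$, and $V\le2dU$. Initially $V=2$, and $U\le1$ because $U=\varphi_i-\varphi_j\le\sqrt U$.

Within the block, $\nabla q_t$ differs from $\nabla q$ in norm by at most $((1+2dh)^T-1)\|\nabla q\|$. Therefore

$$q^+=q-h\nabla^{\mathsf T}(A\nabla q+\delta),\qquad\|\delta\|\le Ch\sqrt D .$$

Expand the two quadratic forms, using that $\nabla(L^*)^\dagger\nabla^{\mathsf T}$ is an orthogonal projection. This gives

$$V^+\le V-2h(1-Ch)D,\qquad U^+\le U-2h\langle\nabla\varphi,A\nabla q+\delta\rangle+Ch^2D.\tag{19}$$

For $1\le a\le T$, we have $|a-\sqrt T|\le(\sqrt T-1)\sqrt a$. Splitting $A=\sqrt TI+(A-\sqrt TI)$, we get

$$-\langle\nabla\varphi,A\nabla q+\delta\rangle\le(\sqrt T-1+Ch)\sqrt{UD}-\sqrt T\,V\le(\kappa_0+Ch)\frac{UD}V,$$

where $\kappa_0=(\sqrt T-1)^2/(4\sqrt T)$. The last step is the arithmetic–geometric mean inequality. Since $D\le2dUD/V$, (19) yields

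$$U^+\le U\Big(1+2h(\kappa_0+Ch)\frac DV\Big).$$

Fix $\kappa>\kappa_0$, and put $\zeta=2h(1-Ch)D/V$ with $C$ as in (19). For sufficiently small $h$, we have $V^+\le Ve^{-\zeta}$ and $U^+\le Ue^{\kappa\zeta}$. Thus $UV^\kappa$ does not increase from block to block, and $UV^\kappa\le2^\kappa$.

*Step 3: decay.* For small $h$, (19) and $D\ge V^2/U$ now give

$$V^+\le V-h2^{-\kappa}V^{2+\kappa}.$$

So $V^{-(1+\kappa)}$ grows by at least $h2^{-\kappa}$ per block. The norm does not increase within a block. With $\theta=1/(1+\kappa)$, it follows that $\|q_t\|^2\le C(1+ht)^{-\theta}$. Consequently,

$$h\sum_{t<\tau}\|q_t\|_1\le C\sqrt n\,(1+h\tau)^{1-\theta/2}\le Cn^{5/2-\theta}.$$

Finally, $\frac52-\frac1{1+\kappa_0}=\nu(T)$. Given $\nu>\nu(T)$, choose $\kappa$ close enough to $\kappa_0$ that $\frac52-\theta\le\nu$, and use (18). ∎
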